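# A Short Proof of the Finite-Sample Bound for Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety guarantees for sampling-based control with Gaussian process (GP) models rely on one sampled function being uniformly close to the true dynamics. Prajapat, Köhler, Lahr, Krause and Zeilinger bounded the number of posterior samples for which this happens with high probability. They assume dynamics of bounded norm in the kernel's reproducing kernel Hilbert space (RKHS), conditionally sub-Gaussian noise, and continuous samples with positive small ball probability. Their proof imports four results on Gaussian measures and kernel regression. We prove the same theorem, with the same constants, without importing any of them. A single orthogonal projection yields a vector whose length controls both the chance that a sample is close and the effect of the noise. The rest is finite-dimensional integration and Markov's inequality.

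**Key words:** Gaussian processes, sample complexity, small ball probability, sampling-based control.

## 1 Introduction

A controller that uses a learned model has to account for the errors of that model. GP regression [2] quantifies these errors, and robust predictive controllers can propagate the resulting bounds step by step [3]. Prajapat et al. [1] instead simulate finitely many functions drawn from the GP posterior. Their main result [1, Theorem 1] gives a number of draws after which, with high probability, one draw is uniformly $\epsilon$-close to the unknown dynamics. Their reachability and closed-loop guarantees are built on this conclusion. A version for prior samples has since been used in safe reinforcement learning [4].

The only proof we know for posterior samples is the original one, which combines four external results:

- the Cameron–Martin shift inequality in Banach spaces [5, Lemma 5.2];
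- a formula for the RKHS norm of the posterior kernel [6, Appendix B];
- a confidence bound obtained from self-normalized concentration in Hilbert spaces [7, Theorem 3.11];
- Anderson's comparison inequality for Gaussian processes [8].

In this work, we treat the unknown function and the noise together as one vector. We project out the part of this vector that the data reveal and call the remainder $v$. This leads to the following contributions.

**Self-contained proof.** A posterior sample is $\epsilon$-close with probability at least $e^{-\|v\|^2/2}$ times the prior small ball probability. Moreover, $e^{\|v\|^2/2}$ is an explicit multiple of an averaged likelihood ratio, whose mean is at most one. These two facts give [1, Theorem 1] in a few lines. The RKHS of the posterior kernel, changes of measure in infinite dimension and self-normalized inequalities are not needed. (Sections 3.1 and 3.2)

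**Simpler sample counts.** The same two facts give a count that depends on the data only through one determinant. They also recover the bounded-noise result of [1], with a constant that is never larger. (Section 3.3)

The individual techniques are known, and our contribution is to reduce the theorem to them through one vector. Regression is viewed as interpolation of function plus noise in [9, Section 3.4] and [10], and writing a posterior sample as a projected prior sample is Matheron's rule [11]. Averaging two opposite shifts is the usual proof of the shift inequality [5]. Deriving Anderson's inequality from log-concavity [14] is classical. Averaging a likelihood ratio over the prior is the method of mixtures in the form used in [12, 13], and Lemma 2 is the expectation form of a tail bound in [12]. Everything we need from these sources is proved below.

*Notation:* We write $\|\cdot\|$ for Euclidean and Hilbert space norms and $e_1,\dots,e_D$ for the standard basis of $\mathbb R^D$. For a function $q$ on the domain $\mathcal Z\subseteq\mathbb R^d$, let $\|q\|_\infty=\sup_{z\in\mathcal Z}|q(z)|$. A function $F\ge0$ is log-concave if $F((1-s)x+sx')\ge F(x)^{1-s}F(x')^s$ for all $x,x'$ and $s\in(0,1)$.

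## 2 Problem statement

The setting is that of [1]. In the system
$$x(t+1)=f(x(t),u(t))+B_d\big(g^\star(x(t),u(t))+w(t)\big),$$
the function $g^\star:\mathcal Z\to\mathbb R$ of the state-input pair $z=(x,u)$ is unknown. The data consist of points $Z=(z_1,\dots,z_D)$ and measurements $y_i=g^\star(z_i)+w_i$. We collect the measurements and the noise in vectors $Y,w\in\mathbb R^D$, and write $q(Z)=(q(z_i))_{i=1}^D$.

**Gaussian process.** Let $k$ be a continuous positive definite kernel on $\mathcal Z$, with RKHS $\mathcal H_k$ and norm $\|\cdot\|_k$. For $\lambda>0$, put
$$K_D=[k(z_i,z_j)]_{i,j},\qquad A=K_D+\lambda^2I,\qquad \alpha=A^{-1}Y,\qquad \Gamma_D=\log\det(I+\lambda^{-2}K_D).$$
With $\boldsymbol k(z)=(k(z_i,z))_{i=1}^D$, the posterior mean, covariance and variance are
$$\mu(z)=\alpha^\top\boldsymbol k(z),\qquad k_D(z,z')=k(z,z')-\boldsymbol k(z)^\top A^{-1}\boldsymbol k(z'),\qquad \sigma^2(z)=k_D(z,z).$$
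As in [1], GP samples are taken to be continuous functions. Elements of $\mathcal H_k$ are continuous because $k$ is.

**Assumption 1 (Regularity).** $g^\star\in\mathcal H_k$ and $\|g^\star\|_k\le B_g$.

**Assumption 2 (Conditionally sub-Gaussian noise).** For all $i$ and all $s\in\mathbb R$,
$$\mathbb E\big[e^{sw_i}\mid z_1,\dots,z_i,w_1,\dots,w_{i-1}\big]\le e^{s^2\lambda^2/2}.$$

In particular, each point $z_i$ may depend on earlier measurements.

**Objective.** Given $\epsilon>0$ and $\delta\in(0,1)$, we draw $g^1,\dots,g^N\sim\mathcal{GP}(\mu,k_D)$, independently given the data. The number $N$ may be a function of the data. We want $\|g^n-g^\star\|_\infty<\epsilon$ for some $n$, with probability at least $1-\delta$ over the data and the samples.

## 3 Finite sampling through one projection

The proof is organized around one question:

> *How large is the part of the unknown function and the noise that the data leave undetermined?*

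Section 3.1 identifies this part, Section 3.2 turns its length into the sample complexity bound, and Section 3.3 records two by-products.

### 3.1 Regression as a projection

In the Hilbert space $\mathcal H_k\times\mathbb R^D$, consider the vectors
$$\theta=(g^\star,\,w/\lambda),\qquad a_z=(k(\cdot,z),\,0),\qquad b_i=(k(\cdot,z_i),\,\lambda e_i).$$
The inner product with $a_z$ evaluates the first component at $z$. Also, $\langle\theta,b_i\rangle=y_i$ and $\langle b_i,b_j\rangle=A_{ij}$. The orthogonal projection onto $\{b_1,\dots,b_D\}^\perp$ is therefore
$$Px=x-\sum_{i,j}b_i\,(A^{-1})_{ij}\,\langle b_j,x\rangle .$$
Set $v=P\theta$ and $h=g^\star-\mu$. Substituting into this formula, and using $\langle Px,Px'\rangle=\langle x,Px'\rangle$, gives
$$\langle Pa_z,Pa_{z'}\rangle=k_D(z,z'),\tag{1}$$
$$v=\theta-\sum_i\alpha_ib_i=\big(h,\,-h(Z)/\lambda\big),\tag{2}$$
$$\|v\|^2=\|g^\star\|_k^2+\lambda^{-2}\|w\|^2-Y^\top A^{-1}Y.\tag{3}$$
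In (2), the second component follows from the first because $\langle v,b_i\rangle=0$ for every $i$.

### 3.2 Sample complexity

The tolerance $\epsilon$ enters the bound through the following quantity.

**Definition 1** ([1, 16]). The small ball exponent is $\phi(\epsilon)=-\log\Pr(\|g_0\|_\infty<\epsilon)$, where $g_0\sim\mathcal{GP}(0,k)$. As in [1], it is taken to be positive and finite.

The first lemma concerns one sample and holds for every realization of the noise.

**Lemma 1.** *Suppose Assumption 1 holds. Fix the data and let $g\sim\mathcal{GP}(\mu,k_D)$. Then*
$$p:=\Pr\big(\|g-g^\star\|_\infty<\epsilon\big)\ \ge\ e^{-\|v\|^2/2-\phi(\epsilon)}.$$

*Proof.* Fix $r\in(0,\epsilon)$ and a finite set $T\subseteq\mathcal Z$. Let $V$ be the span of $\theta$, the $b_i$, and the $a_z$ with $z\in T$. This space is finite-dimensional, and $P$ maps it into itself. Let $\xi$ be a standard Gaussian vector in $V$, and define
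$$S=\Big\{x\in V:\max_{z\in T}|\langle x,a_z\rangle|\le r\Big\},\qquad \Psi(x)=\Pr(P\xi+x\in S).$$
On $T$, the process $\langle\xi,a_z\rangle$ has the law of $g_0$. By (1) and (2), the process $\langle P\xi-v,a_z\rangle$ has the law of $g-g^\star$. We claim that
$$\Pr\Big(\max_T|g-g^\star|\le r\Big)=\Psi(-v)\ \overset{\text{(i)}}{\ge}\ e^{-\|v\|^2/2}\,\Psi(0)\ \overset{\text{(ii)}}{\ge}\ e^{-\|v\|^2/2}\Pr\Big(\max_T|g_0|\le r\Big).\tag{4}$$
Both steps use that $\Psi$ is even, which holds because $S$ and the law of $\xi$ are symmetric.

For (i), note that $P\xi$ is a standard Gaussian vector in $PV$, and $v\in PV$. Hence the law of $P\xi\pm v$ has density $x\mapsto e^{\pm\langle v,x\rangle-\|v\|^2/2}$ with respect to that of $P\xi$. The average of these two densities is at least $e^{-\|v\|^2/2}$. Integrating over $S\cap PV$ gives (i).

For (ii), the function $(x,y)\mapsto\mathbf 1_S(Py+x)\,e^{-\|y\|^2/2}$ is log-concave on $V\times V$ because $S$ is convex. Integrating out $y$ preserves this property (Lemma 3 in Appendix A). Thus $\Psi(0)\ge\sqrt{\Psi(x)\Psi(-x)}=\Psi(x)$ for all $x$. Since $\xi-P\xi$ is independent of $P\xi$,
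$$\Pr(\xi\in S)=\mathbb E\,\Psi(\xi-P\xi)\le\Psi(0),$$
which gives (ii).

Finally, let $T$ increase to a countable dense subset of $\mathcal Z$. By continuity, the events at the two ends of (4) decrease to $\{\|g-g^\star\|_\infty\le r\}$ and $\{\|g_0\|_\infty\le r\}$. Letting $r\uparrow\epsilon$ completes the proof. ∎

The second lemma controls $\|v\|$ when the data are random.

**Lemma 2.** *Under Assumptions 1 and 2, the variable $M=\exp\big(\tfrac12(\|v\|^2-\|g^\star\|_k^2-\Gamma_D)\big)$ satisfies $\mathbb E M\le1$.*

*Proof.* For a fixed continuous function $q$, put $\Delta_i=q(z_i)-g^\star(z_i)$ and
$$L(q)=\exp\frac{\|w\|^2-\|Y-q(Z)\|^2}{2\lambda^2}=\prod_{i=1}^D\exp\Big(\frac{w_i\Delta_i}{\lambda^2}-\frac{\Delta_i^2}{2\lambda^2}\Big).$$
Since $\Delta_i$ is determined by $z_i$, Assumption 2 with $s=\Delta_i/\lambda^2$ shows that the $i$-th factor has conditional mean at most one. Removing the factors from last to first gives $\mathbb E L(q)\le1$.

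Now draw $q\sim\mathcal{GP}(0,k)$ independently of the data. For fixed data, $q(Z)\sim\mathcal N(0,K_D)$, and the convolution of this law with $\mathcal N(0,\lambda^2I)$ is $\mathcal N(0,A)$. Evaluating the density of the convolution at $Y$ gives
$$\mathbb E_q\,e^{-\|Y-q(Z)\|^2/(2\lambda^2)}=\frac{\lambda^D}{\sqrt{\det A}}\,e^{-Y^\top A^{-1}Y/2}=e^{-(\Gamma_D+Y^\top A^{-1}Y)/2}.$$
By (3), this says that $\mathbb E_qL(q)=M$. Tonelli's theorem yields $\mathbb EM\le1$. ∎

We can now prove the theorem of [1]. Its constants are
$$\sqrt{\beta_D}=B_g+\sqrt{\Gamma_D+2\log(2/\delta)},$$
$$C_D=\frac12\Big(B_g^2-\|\mu\|_k^2+2\sqrt{\beta_D}\sum_{i=1}^D|\alpha_i|\,\sigma(z_i)+\lambda^{-2}\beta_D\sum_{i=1}^D\sigma^2(z_i)\Big).$$
The formula for $\beta_D$ in [1, Lemma 4] has an unmatched parenthesis, and we use the reading that agrees with its source [7].

**Theorem 1** ([1, Theorem 1]). *In the setting of Section 2, suppose Assumptions 1 and 2 hold, and fix $\epsilon>0$ and $\delta\in(0,1)$. If*
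$$N\ \ge\ N_\epsilon:=\frac{\log(\delta/2)}{\log\big(1-e^{-(C_D+\phi(\epsilon))}\big)},\tag{5}$$
*then, with probability at least $1-\delta$, some $n\in\{1,\dots,N\}$ satisfies $\|g^n-g^\star\|_\infty<\epsilon$.*

For atypical noise, $C_D+\phi(\epsilon)$ can be non-positive, so that $N_\epsilon$ is undefined. Such data fall in the exceptional event of the proof, and $N$ may be arbitrary there.

*Proof.* By Lemma 2 and Markov's inequality, the event $\mathcal E=\{M\le2/\delta\}$ has probability at least $1-\delta/2$. Fix data in $\mathcal E$. Then
$$\|v\|^2\le B_g^2+\Gamma_D+2\log(2/\delta)\le\beta_D .$$
Since $h(z)=\langle v,a_z\rangle=\langle v,Pa_z\rangle$, the Cauchy–Schwarz inequality and (1) give $|h(z)|\le\sqrt{\beta_D}\,\sigma(z)$. Now use (2), and expand $\|g^\star\|_k^2=\|\mu+h\|_k^2$ with $\langle\mu,h\rangle_k=\sum_i\alpha_ih(z_i)$:
$$\|v\|^2=\underbrace{\|g^\star\|_k^2-\|\mu\|_k^2-2\sum_i\alpha_ih(z_i)}_{=\,\|h\|_k^2}+\lambda^{-2}\sum_ih(z_i)^2\ \le\ 2C_D.\tag{6}$$
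In particular $C_D\ge0$, so $N_\epsilon$ is defined. By Lemma 1 and (5), the conditional probability that no sample is $\epsilon$-close is
$$(1-p)^N\le\big(1-e^{-(C_D+\phi(\epsilon))}\big)^N\le\delta/2 .$$
Adding $\Pr(\mathcal E^c)\le\delta/2$ proves the claim. ∎

**Remark 1 (Comparison with the original proof).** In [1], a pointwise confidence bound is imported and then converted into a bound on $h$ in the RKHS of $k_D$, as the Cameron–Martin inequality requires. Here, (3) identifies the cost of the shift, up to explicit terms, with the logarithm of an averaged likelihood ratio. Markov's inequality therefore bounds that cost directly. The pointwise bound becomes a one-line consequence, needed only to recover the particular constant $C_D$. A Gaussian shift and a convexity argument remain, as steps (i) and (ii) of (4). Both are finite-dimensional, and both are proved here.

### 3.3 Simpler sample counts

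The results in this subsection are not needed for Theorem 1. The first shows that, if one does not insist on the constant $C_D$, both (6) and the splitting of $\delta$ can be skipped.

**Corollary 1.** *Theorem 1 remains true when (5) is replaced by*
$$N\ \ge\ \bar N_\epsilon:=\delta^{-1}\exp\big(\tfrac12B_g^2+\tfrac12\Gamma_D+\phi(\epsilon)-1\big).$$

*Proof.* Lemma 1 gives $1/p\le M\exp\big(\tfrac12B_g^2+\tfrac12\Gamma_D+\phi(\epsilon)\big)$. Hence $(1-p)^N\le e^{-Np}\le1/(eNp)\le\delta M$. Take expectations and apply Lemma 2. ∎

**Remark 2 (Which count is smaller).** Let $d_{\rm eff}=\lambda^{-2}\sum_i\sigma^2(z_i)$. On $\mathcal E$, the termwise bounds in (6) give $2C_D\ge\|h\|_k^2+\beta_Dd_{\rm eff}$. If also $d_{\rm eff}\ge1$, then $e^{-C_D}\le\delta/2$. Using $-\log(1-s)\le2s$ for $0\le s\le\frac12$, we obtain
$$N_\epsilon\ \ge\ \tfrac12\log(2/\delta)\,e^{C_D+\phi(\epsilon)}\ \ge\ e^{(d_{\rm eff}-1)\beta_D/2}\,\bar N_\epsilon .$$
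With no data and small $\delta$, however, $N_\epsilon$ is the smaller count. Corollary 1 thus complements Theorem 1.

For bounded noise, Lemma 1 alone suffices.

**Corollary 2.** *Suppose Assumption 1 holds and $|w_i|\le\bar w$ for all $i$. Put*
$$\bar C_D=\tfrac12\big(B_g^2+\lambda^{-2}D\bar w^2-Y^\top A^{-1}Y\big).$$
*If $N\ge\log\delta\,/\log\big(1-e^{-(\bar C_D+\phi(\epsilon))}\big)$, then the conclusion of Theorem 1 holds.*

*Proof.* By (3), $\|v\|^2\le2\bar C_D$ for every dataset. Lemma 1 then gives $(1-p)^N\le\delta$. ∎

The quantity $2\bar C_D$ is the squared radius in the deterministic error bound of [10, Lemma 1]. Substituting $Y-\mu(Z)=\lambda^2\alpha$ and $\|\mu\|_k^2+\lambda^2\|\alpha\|^2=\alpha^\top Y$ shows that the constant in [1, Corollary 3] equals $\bar C_D+2\bar w\sum_i|\alpha_i|$. Corollary 2 therefore implies that result.

## 4 Conclusion

We proved the sample complexity theorem of [1], under its original assumptions and with its original constants, from one orthogonal projection and two short lemmas. The reachability and control results of [1] use this theorem only through its conclusion, so the new proof can be substituted without changing them. The dependence on $\epsilon$ is still governed by the small ball exponent of the prior, and we have not improved it.

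## A Log-concavity of marginals

Step (ii) of (4) uses a special case of Prékopa's theorem [14]. We include the classical level-set argument (see [15]), which needs only lengths of intervals.

**Lemma 3.** *Let $F:\mathbb R^n\times\mathbb R^m\to[0,\infty)$ be Borel and log-concave, with $F(x,y)\le c\,e^{-\|y\|^2/2}$ for some constant $c$. Then $G(x)=\int F(x,y)\,dy$ is log-concave.*

*Proof.* We can integrate one coordinate at a time, and each integration preserves the form of the upper bound. So it suffices to treat $m=1$.

Fix $s\in(0,1)$ and $x_0,x_1$ with $G(x_0),G(x_1)>0$, since otherwise there is nothing to prove. Put $x_s=(1-s)x_0+sx_1$. Let $c_j=\sup_yF(x_j,y)$ for $j=0,1$, and let $c_s=c_0^{1-s}c_1^s$.

For $\tau\in(0,1)$ and $j\in\{0,s,1\}$, the set $I_j(\tau)=\{y:F(x_j,y)>\tau c_j\}$ is a bounded interval, and it is non-empty for $j=0,1$. Log-concavity gives $I_s(\tau)\supseteq(1-s)I_0(\tau)+sI_1(\tau)$, so the lengths satisfy
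$$|I_s(\tau)|\ge(1-s)|I_0(\tau)|+s|I_1(\tau)|.$$
Moreover, $\int_0^1|I_j(\tau)|\,d\tau\le G(x_j)/c_j$, with equality for $j=0,1$. Integrating over $\tau$ and applying the weighted arithmetic–geometric mean inequality yields
$$\frac{G(x_s)}{c_s}\ \ge\ (1-s)\frac{G(x_0)}{c_0}+s\,\frac{G(x_1)}{c_1}\ \ge\ \frac{G(x_0)^{1-s}G(x_1)^s}{c_s}.$$
Multiplying by $c_s$ proves the lemma. ∎
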